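\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\title{Sharp Parameter and Error Thresholds for Tikhonov-Regularized Dynamics and Inexact Algorithms for Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper concerns the primal--dual dynamical system of Li and Xiao, which has damping $\alpha/t$, a Hessian-driven term with coefficient $\theta t$, and Tikhonov coefficient $c/t^2$. For smooth convex--concave problems and $1/(\alpha-1)<\theta<1/2$ with $\alpha>3$, they proved fast convergence to the minimum-norm saddle point, both for the system and for a discretization with relative errors of order $1/k$. We remove the smoothness assumption and find the exact limits of both results. The system selects the minimum-norm saddle point of every problem if and only if $\alpha>1$ and $1/(\alpha+1)<\theta<1/2$. In this range, with $r=\alpha+1-1/\theta$, its worst-case residual has order $t^{-\min\{r,2\}}$. The algorithm tolerates relative errors $\sigma/\sqrt k$: strong convergence is guaranteed if and only if $\sigma^2<2r$, and all the known fast rates are guaranteed if and only if $r\ge2$ and $\sigma^2<2r-1$. Throughout the convergence region, the exact exponent of its last-iterate residual is $\frac32+\min\{\frac12,\frac r4,r-\frac{\sigma^2}2\}$.

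\medskip\noindent\textbf{Keywords.} Convex--concave saddle-point problems, minimum-norm saddle point, relative error criterion, sharp convergence rates
\end{abstract}

\section{Introduction}

Given real Hilbert spaces $\mathcal X$ and $\mathcal Y$, write $z=(x,y)$ for the points of the product Hilbert space $\mathcal H=\mathcal X\times\mathcal Y$. We are interested in the problem
\begin{equation}\label{eq:problem}
\min_{x\in\dom f}\ \max_{y\in\dom g}\ \mathcal L(x,y),\qquad \mathcal L(x,y):=f(x)+\Psi(x,y)-g(y),
\end{equation}
whose set of saddle points is denoted by $\mathcal S$. Our standing assumption allows constraints and nonsmooth terms.

\begin{assumption}\label{ass}
The functions $f:\mathcal X\to(-\infty,+\infty]$ and $g:\mathcal Y\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous, and $\Psi:\mathcal H\to\mathbb R$ is continuous. The function $\mathcal L(\cdot,y)$ is convex for $y\in\dom g$, the function $\mathcal L(x,\cdot)$ is concave for $x\in\dom f$, and $\mathcal S\ne\emptyset$.
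\end{assumption}

Then $\mathcal L$ defines a closed proper saddle function. By Rockafellar's theorem \cite{R70}, the operator
\[
A(x,y):=\partial\mathcal L(\cdot,y)(x)\times\partial(-\mathcal L(x,\cdot))(y),
\]
taken to be empty outside $\dom f\times\dom g$, is maximally monotone. Its zero set is $\mathcal S$. Let $z^*=(x^*,y^*)$ be the element of least norm in $\mathcal S$. The stationarity residual and the primal--dual gap are
\[
\mathcal R(z):=\operatorname{dist}(0,Az),\qquad \mathcal G(z):=\mathcal L(x,y^*)-\mathcal L(x^*,y).
\]
The subgradient inequalities give
\begin{equation}\label{eq:gap}
0\le\mathcal G(z)\le\ip{v}{z-z^*}\qquad(v\in Az).
\end{equation}
All our results that do not involve $\mathcal G$ hold for any maximally monotone operator with a zero.

\subsection{Motivation and related works}

Attouch et al.\ \cite{ACR} added a vanishing Tikhonov term to the continuous model of Nesterov's method. They found that the order $t^{-2}$ separates the regime of fast rates from that of minimum-norm selection. Strong convergence at this critical order has recently been obtained for minimization problems; see \cite{LX1,Ball}. For monotone equations, Bo\c t et al.\ \cite{BCN} obtained fast rates and weak convergence from the Fast OGDA dynamics. Zhang et al.\ \cite{ZZZ} made these dynamics strongly convergent for Lipschitz operators by means of a regularization that vanishes slightly faster than the critical one.

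The closest work is that of Li and Xiao \cite{LX}. For everywhere defined and locally Lipschitz $A$, they studied
\begin{equation}\label{eq:flow}
\ddot z+\frac\alpha t\dot z+Az+\theta t\frac{\mathrm d}{\mathrm dt}Az+\frac c{t^2}z=0,\qquad t\ge t_0>0,
\end{equation}
in terms of the constants
\begin{equation}\label{eq:constants}
a=\theta^{-1}-2,\qquad r=\alpha+1-\theta^{-1},\qquad d=ar-c.
\end{equation}
Assuming $a,c>0$ and $r>2$, they proved that $z(t)\to z^*$, $\|\dot z\|=o(t^{-1})$, $\mathcal R=O(t^{-2})$ and $\mathcal G=o(t^{-2})$. When $d=0$ and the initial velocity is specially chosen, \eqref{eq:flow} reduces to a first-order anchored flow. For that flow, selection and rates are known for all $r>0$ from Cominetti et al.\ \cite{CPS}, Suh et al.\ \cite{SPR} and Bo\c t et al.\ \cite{BN}. These works do not determine the admissible parameters of the full system.

Li and Xiao also transferred their conclusions to an implicit algorithm whose $k$th subproblem is solved with relative error $\sigma_0/k$, where $2\sigma_0<r-2$. Relative criteria go back to Rockafellar \cite{R76}, who used summable tolerances. Han and He \cite{HH} showed that square summability suffices. Tian and Wang \cite{TW} proved strong convergence of Halpern-type proximal iterations when the squared tolerances are summable or negligible relative to the anchoring weights. Constant tolerances are possible for other schemes, which either add an extragradient correction \cite{SS} or measure the error from an extrapolated point \cite{JY}. The latter scheme retains the residual bound of the exact anchored proximal method. Prescribed tolerance sequences are treated by Yang et al.\ \cite{Yang}. None of these results identifies how much error the algorithm of \cite{LX} can bear before it loses its rates or its convergence.

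\subsection{Main contributions}

We obtain the following results under Assumption~\ref{ass} alone.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For $\theta,c>0$, the system guarantees minimum-norm selection if and only if $a>0$ and $r>0$, that is,
\begin{equation}\label{eq:P}
\alpha>1,\qquad \frac1{\alpha+1}<\theta<\frac12.
\end{equation}
Its exact worst-case residual is then $O(t^{-\min\{r,2\}})$. At $\theta=1/2$, there is a smooth convex function on $\mathbb R^2$ for which no trajectory converges to the minimum-norm minimizer, whatever $\alpha$ and $c>0$ are.

\item We enlarge the tolerance of the algorithm from $\sigma_0/k$ to $\sigma/\sqrt k$ without changing its updates. Under \eqref{eq:P}, strong convergence is guaranteed if and only if $\sigma^2<2r$. The rates
\begin{equation}\label{eq:fast}
\|z_k-z_{k-1}\|=o(k^{-1}),\qquad\mathcal R(z_k)=O(k^{-2}),\qquad\mathcal G(z_k)=o(k^{-2})
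\end{equation}
are jointly guaranteed if and only if $r\ge2$ and $\sigma^2<2r-1$.

\item Whenever $\sigma^2<2r$, the exact worst-case decay exponent of $\mathcal R(z_k)$ is
\[
\frac32+\min\Bigl\{\frac12,\ \frac r4,\ r-\frac{\sigma^2}2\Bigr\}.
\]
In particular, for $r<2$ the exact algorithm is strictly faster in the worst case than the system it discretizes.
\end{enumerate}
All the counterexamples have globally Lipschitz gradients, so the thresholds are also sharp in the setting of \cite{LX}.

\subsection{Organization}

Section~\ref{sec:cont} treats the dynamical system and Section~\ref{sec:disc} the inexact algorithm. Section~\ref{sec:ex} constructs the examples that prove sharpness. The letter $C$ denotes positive constants that may change from line to line, and $\asymp$ denotes two-sided bounds up to such constants. We always take $\theta,c>0$.

\section{Convergence Analysis of the Dynamical System}\label{sec:cont}

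Put $\tau=\log t$ and $\beta=\theta t^2$, and let a prime denote $\mathrm d/\mathrm d\tau=t\,\mathrm d/\mathrm dt$. We study
\begin{equation}\label{eq:first}
z'=-\beta v-rz+q,\qquad v\in Az,\qquad q'=-aq+dz.
\end{equation}
For locally Lipschitz $A$, substituting $q=t\dot z+\beta Az+rz$ into the last equation gives exactly \eqref{eq:flow}. This reformulation is due to \cite[Proposition~2.1]{LX} and is valid for all parameters. For general $A$, we take \eqref{eq:first}, required almost everywhere, as the meaning of \eqref{eq:flow}. Estimates of $\dot z$ and $v$ are understood outside a null set. Since $\mathcal R$ is lower semicontinuous, the resulting estimates of $\mathcal R$ and $\mathcal G$ hold at all times.

We also borrow the quadratic form of \cite[Lemma~2.2]{LX}. Under \eqref{eq:P}, let $\varpi=1/|d|$ if $d\ne0$ and $\varpi=1/(ar)$ if $d=0$. As $d<ar$, we have $(1+\varpi d)^2<4ar\varpi$. Hence there is $\mu>0$ such that
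\begin{equation}\label{eq:coercive}
r\|e\|^2+\varpi a\|p\|^2-(1+\varpi d)\ip ep\ge\mu(\|e\|^2+\varpi\|p\|^2)\qquad(e,p\in\mathcal H).
\end{equation}
In the manner of \cite{AC}, we center the energy on the Tikhonov curve instead of at $z^*$. The first lemma records what we need about that curve.

\begin{lemma}\label{lem:curve}
Let $J(\lambda)=(I+\lambda A)^{-1}0$. Then $\|J(\lambda)\|\le\|z^*\|$, and $J(\lambda)\to z^*$ as $\lambda\to\infty$. If $0<\lambda_1<\lambda_2$, $J_i=J(\lambda_i)$ and $\vartheta=(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$, then
\[
\|J_2-J_1\|^2\le\vartheta(\|J_2\|^2-\|J_1\|^2),\qquad\|J_2-J_1\|\le2\vartheta\|z^*\|.
\]
\end{lemma}
\begin{proof}
The bound and the limit are classical; see \cite[Theorem~23.44]{BC}. Since $-J_i/\lambda_i\in AJ_i$, monotonicity gives $\ip{\lambda_2J_1-\lambda_1J_2}{J_2-J_1}\ge0$. The identity
\[
2(\lambda_2J_1-\lambda_1J_2)=(\lambda_2-\lambda_1)(J_2+J_1)-(\lambda_2+\lambda_1)(J_2-J_1)
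\]
yields the first inequality. The second follows from it.
\end{proof}

Next we establish well-posedness, together with a nonsmooth form of the velocity inequality of \cite{LX}.

\begin{proposition}\label{prop:exist}
For every initial value in $\dom A\times\mathcal H$, system \eqref{eq:first} has a unique global locally Lipschitz solution. In the sense of distributions,
\begin{equation}\label{eq:vel}
(\|z'\|^2)'+2(r-2)\|z'\|^2\le2\ip{(2r+d)z-(a+2)q}{z'}.
\end{equation}
\end{proposition}
\begin{proof}
In the time $\rho=\beta/2$, the system for $U=(z,q)$ reads $U_\rho+\mathcal AU\ni BU/\rho$, where $\mathcal AU=Az\times\{0\}$ and $B$ is bounded and linear. We use the following facts \cite[Chapter~III]{Brezis}. For Lipschitz $h$ and $U_0\in\dom\mathcal A$, the problem $U_\rho+\mathcal AU\ni h$, $U(\rho_0)=U_0$, has a unique Lipschitz solution on each compact interval. It satisfies $\|U_\rho\|\le\operatorname{dist}(h(\rho_0),\mathcal AU_0)+\int_{\rho_0}^\rho\|h_\rho\|$. Replacing $h$ by $\hat h$ changes $U(\rho)$ by at most $\int_{\rho_0}^\rho\|h-\hat h\|$.

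Let $U^0\equiv U_0$, and let $U^{n+1}$ be the solution with $h=BU^n/\rho$. These Picard iterates converge uniformly on compact intervals. They also satisfy $\|U^{n+1}_\rho\|\le C+C\int_{\rho_0}^\rho\|U^n_\rho\|$, so $\|U^n_\rho\|\le C\exp(C(\rho-\rho_0))$ by induction. The limit $U$ is therefore Lipschitz, and it is the solution for $h=BU/\rho$. Uniqueness follows from Gronwall's inequality.

Now let $h=(q-rz)/\beta$, so that $z_\rho+v=h$. By monotonicity,
\[
\frac{\mathrm d}{\mathrm d\rho}\|z(\rho+\epsilon)-z(\rho)\|^2\le2\ip{h(\rho+\epsilon)-h(\rho)}{z(\rho+\epsilon)-z(\rho)}.
\]
Divide by $\epsilon^2$ and let $\epsilon\to0$. Dominated convergence gives $(\|z_\rho\|^2)_\rho\le2\ip{h_\rho}{z_\rho}$ in distributions. As $z_\rho=z'/\beta$ and $\beta'=2\beta$, this means
\[
(\beta^{-2}\|z'\|^2)'\le2\beta^{-2}\ip{q'-rz'-2(q-rz)}{z'},
\]
which is \eqref{eq:vel}.
\end{proof}

We can now prove selection and rates in the whole range \eqref{eq:P}.

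\begin{theorem}\label{thm:cont}
Under Assumption~\ref{ass} and \eqref{eq:P}, every solution of \eqref{eq:first} satisfies $z(t)\to z^*$ strongly. Moreover,
\[
\mathcal R(z(t))=O(t^{-\min\{r,2\}}),\qquad\mathcal G(z(t))=o(t^{-\min\{r,2\}}),\qquad\frac1t\int_t^{2t}\mathcal G(z(t_1))\,\mathrm dt_1=o(t^{-2}).
\]
The velocity $\|\dot z(t)\|$ is $o(t^{-1})$ if $r>2$ and $O(t^{1-r})$ if $r\le2$.
\end{theorem}
\begin{proof}
Let $u=J(a\beta/c)$, so that $-\frac cau\in\beta Au$. By Lemma~\ref{lem:curve}, $u$ is Lipschitz in $\tau$ and $\|u'\|^2\le(\|u\|^2)'$. Thus $u'\in L^2(\mathrm d\tau)$. Put $e=z-u$ and $p=q-\frac dau$. Since $r-d/a=c/a$,
\[
e'=-\Bigl(\beta v+\frac cau\Bigr)-re+p-u',\qquad p'=-ap+de-\frac dau'.
\]
By monotonicity and \eqref{eq:coercive}, the energy $\mathcal E=\|e\|^2+\varpi\|p\|^2$ satisfies
\[
\mathcal E'\le-2\mu\mathcal E+C\sqrt{\mathcal E}\,\|u'\|\le-\mu\mathcal E+C\|u'\|^2.
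\]
Hence $\mathcal E$ is integrable and has a limit, which must be zero. Therefore $e,p\in L^2(\mathrm d\tau)$, $z\to z^*$ and $q\to\frac daz^*$.

Let $\Phi$ be a primitive of the right-hand side of \eqref{eq:vel}. We have $q'=-ap+de\in L^2(\mathrm d\tau)$ and
\[
2\ip z{z'}=(\|z\|^2)',\qquad\ip q{z'}=\ip qe'-\ip{q'}e+\ip p{u'}+\frac d{2a}(\|u\|^2)'.
\]
So $\Phi$ has a finite limit, and $\delta_T:=\sup_{\tau\ge T}|\Phi(\tau)-\Phi(\infty)|\to0$. Put $\lambda=2(r-2)$, multiply \eqref{eq:vel} by $\mathrm e^{\lambda\tau}$ and integrate by parts. For $T<\tau$ outside a null set, this gives
\[
\|z'(\tau)\|^2\le\mathrm e^{-\lambda(\tau-T)}\|z'(T)\|^2+2\delta_T\max\{1,\mathrm e^{-\lambda(\tau-T)}\}.
\]
The velocity estimates follow; for $r>2$, let $\tau\to\infty$ and then $T\to\infty$. The identity $\beta v=q-rz-z'$ gives the residual estimate, and \eqref{eq:gap} gives the pointwise gap estimate. Finally,
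\[
\beta\mathcal G(z)\le-\tfrac12(\|z-z^*\|^2)'+\ip{q-rz}{z-z^*}.
\]
The integral of the right-hand side over $[\tau,\tau+\log2]$ tends to zero, which proves the averaged estimate.
\end{proof}

The converse is proved in Examples 1--3 of Section~\ref{sec:ex}.

\begin{theorem}\label{thm:contsharp}
If \eqref{eq:P} fails, there are a problem with $\dim\mathcal H\le2$ and globally Lipschitz $A$, and a trajectory that does not converge to $z^*$. Moreover, for all parameters, the problem $\mathcal L(x,y)=-xy$ has a trajectory with $\mathcal R(z(t))\asymp t^{-r}$ and $\|\dot z(t)\|\asymp t^{1-r}$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:cont} contains \cite[Theorem~2.2]{LX} as the smooth case with $r>2$. Theorem~\ref{thm:contsharp} separates its conclusions. For $\alpha>1$ and $\theta<1/2$, selection is guaranteed exactly when $\theta>1/(\alpha+1)$, the residual $O(t^{-2})$ exactly when $\theta\ge1/(\alpha-1)$, and the velocity $o(t^{-1})$ exactly when $\theta>1/(\alpha-1)$.
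\end{remark}

\section{An inexact primal--dual algorithm}\label{sec:disc}

Assumption~\ref{ass} and \eqref{eq:P} are in force in this section. We write $\Delta$ for the backward difference of any sequence. The method below is Algorithm~1 of \cite{LX}, with subgradients allowed and with the stopping tolerance multiplied by $\sqrt k$.

\medskip\noindent\textbf{Algorithm 1.} Fix $s>0$, $\sigma\ge0$ and $z_1,q_1\in\mathcal H$, and put $\beta_k=\theta s^2k^2$. For $k\ge2$:
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=5em]
\item Set $q_k=(kq_{k-1}+dz_{k-1})/(k+a)$.
\item Set $\eta_k=\beta_k/(k+r)$ and $\bar z_k=(kz_{k-1}+q_k)/(k+r)$.
\item Find $z_k$ and $v_k\in Az_k$ with $\displaystyle\|z_k-\bar z_k+\eta_kv_k\|\le\frac{\sigma\sqrt k}{k+r}\|\Delta z_k\|$.
\end{enumerate}
The exact step $z_k=(I+\eta_kA)^{-1}\bar z_k$ always passes this test. Equivalently, the iterates satisfy
\begin{align}
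\Delta z_k&=\frac{q_k-rz_k-\beta_kv_k}k+\xi_k,\qquad\|\xi_k\|\le\frac\sigma{\sqrt k}\|\Delta z_k\|,\label{eq:z}\\
k\Delta q_k&=-aq_k+dz_{k-1}.\label{eq:q}
\end{align}
Our convergence proofs use the error bound only for large $k$. They therefore cover every run admitted in \cite{LX}, with $\sigma>0$ arbitrarily small. Set
\[
\gamma=r-\frac{\sigma^2}2,\qquad\nu=\max\{2-r,0\},\qquad\kappa=\frac{2-\nu}4=\min\Bigl\{\frac r4,\frac12\Bigr\}.
\]

Absorbing the errors directly into the coupled energy would restrict $\sigma$ in terms of $\mu$. To reach the threshold $2r$, we treat the sequence $(q_k)$ of the given run as data and compare different solutions of \eqref{eq:z}. A \emph{$\sigma$-orbit from $m$} is any sequence $(z_k,v_k)_{k\ge m}$ in the graph of $A$ that satisfies \eqref{eq:z} for $k>m$ with these $q_k$. For an orbit, define
\[
w_k=q_k-rz_k-\beta_kv_k,\qquad b_k=k\Delta q_k-\Bigl(2-\frac1k\Bigr)(q_k-rz_k),\qquad D_k(z)^2=\sum_{j\in I_k}\|\Delta z_j\|^2,
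\]
where $I_k=\{j:k/2<j\le k\}$. Thus $w_k=k(\Delta z_k-\xi_k)$ for $k>m$. The \emph{restarted orbit} $z^m$ is the $0$-orbit from $m$ with $w_m=0$; it begins at $z^m_m=(rI+\beta_mA)^{-1}q_m$. Restarts occur only in the proofs. We repeatedly use $\prod_{n=j+1}^k(1+\lambda/n)\asymp(k/j)^\lambda$ for $k\ge j\ge\max\{1,-2\lambda\}$.

The first lemma compares two orbits. As in \cite{HH,TW}, the error is absorbed into the squared increment.

\begin{lemma}\label{lem:compare}
Let $\gamma>0$, and let $z$ be a $\sigma$-orbit and $\tilde z$ a $0$-orbit from $m$. For $k\ge2m$, with $C$ depending only on $r$ and $\sigma$,
\[
D_k(z)\le C\Bigl[\Bigl(\frac mk\Bigr)^\gamma\|z_m-\tilde z_m\|+\sigma\sum_{j=m+1}^k\Bigl(\frac jk\Bigr)^\gamma\frac{\|\Delta\tilde z_j\|}{\sqrt j}+D_k(\tilde z)\Bigr].
\]
\end{lemma}
\begin{proof}
Put $h=z-\tilde z$. Subtract the two recursions and take the inner product with $2h_j$. By monotonicity,
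\begin{equation}\label{eq:h}
\Delta\|h_j\|^2+\|\Delta h_j\|^2+\frac{2r}j\|h_j\|^2\le\frac{2\sigma}{\sqrt j}(\|\Delta h_j\|+\|\Delta\tilde z_j\|)\|h_j\|.
\end{equation}
We use $2\sigma j^{-1/2}\|\Delta h_j\|\|h_j\|\le\|\Delta h_j\|^2+\sigma^2\|h_j\|^2/j$. Since $X^2\le Y^2+ZX$ implies $X\le Y+Z$ for nonnegative numbers, we obtain
\[
(1+2\gamma/j)^{1/2}\|h_j\|\le\|h_{j-1}\|+2\sigma j^{-1/2}\|\Delta\tilde z_j\|.
\]
By iteration, $H:=\max_{\lfloor k/2\rfloor\le j\le k}\|h_j\|$ is at most $C$ times the sum of the first two terms in the bracket. The right-hand side of \eqref{eq:h} is also at most $\frac12\|\Delta h_j\|^2+\|\Delta\tilde z_j\|^2+3\sigma^2\|h_j\|^2/j$. Summing over $I_k$ gives $D_k(h)^2\le CH^2+2D_k(\tilde z)^2$. The claim follows from $D_k(z)\le D_k(h)+D_k(\tilde z)$.
\end{proof}

The second lemma controls individual increments.

\begin{lemma}\label{lem:incr}
Every $0$-orbit from $m$ satisfies, for $k>m$,
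\begin{equation}\label{eq:w}
\Bigl(1+\frac{r-2}k+\frac1{k^2}\Bigr)\|w_k\|^2\le\ip{w_{k-1}}{w_k}+\ip{b_k}{\Delta z_k}.
\end{equation}
Every $\sigma$-orbit with bounded $(b_k)$ satisfies, for large $k$,
\begin{equation}\label{eq:point}
k^2\|\Delta z_k\|^2\le C\bigl(kD_k(z)^2+\sqrt k\,D_k(z)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Since $\beta_{k-1}=(1-1/k)^2\beta_k$, the definitions give
\begin{equation}\label{eq:identity}
\beta_{k-1}\Delta v_k=-\Delta w_k+\frac{2k-1}{k^2}w_k-r\Delta z_k+\frac{b_k}k.
\end{equation}
The inner product of the left-hand side with $k\Delta z_k=w_k+k\xi_k$ is nonnegative. For $\xi_k=0$, this is \eqref{eq:w}. In general, $\|w_k\|\asymp k\|\Delta z_k\|$ for large $k$, and
\[
2\ip{\Delta w_k}{w_k+k\xi_k}\ge\Delta\|w_k\|^2-k^2\|\xi_k\|^2\ge\Delta\|w_k\|^2-\sigma^2k\|\Delta z_k\|^2.
\]
Therefore $\Delta\|w_k\|^2\le C(k\|\Delta z_k\|^2+\|\Delta z_k\|)$. Choose $j\in I_k$ with $\|\Delta z_j\|^2\le2D_k(z)^2/k$. Summing from $j+1$ to $k$ and applying the Cauchy--Schwarz inequality gives \eqref{eq:point}.
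\end{proof}

From now on, $(z_k,q_k)$ is a run of Algorithm~1, and
\[
u_k=J(a\beta_k/c),\qquad e_k=z_k-u_k,\qquad p_k=q_k-\frac dau_k,\qquad\zeta_k=k^{-1/2}\|\Delta z_k\|.
\]
Lemma~\ref{lem:curve} gives
\begin{equation}\label{eq:u}
u_k\to z^*,\qquad\|\Delta u_k\|\le C\|z^*\|/k,\qquad\sum_kk\|\Delta u_k\|^2<\infty.
\end{equation}
Although the tolerances are not even square summable, the errors actually committed turn out to be summable.

\begin{lemma}\label{lem:strong}
If $\gamma>0$, then $e_k\to0$, $p_k\to0$, and
\[
\sum_k\zeta_k<\infty,\qquad\sum_k\frac{\|e_k\|^2+\|p_k\|^2}k<\infty.
\]
If all steps are exact, then $\sup_k(\|z_k\|+\|q_k\|)\le C(\|z^*\|+\|z_1\|+\|q_1\|)$ with $C$ independent of $A$.
\end{lemma}
\begin{proof}
Let $M_k=\|z^*\|+\max_{j\le k}(\|z_j\|+\|q_j\|)$. Until boundedness is established, all constants depend only on the parameters. By monotonicity, every $0$-orbit $\tilde z$ satisfies
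\begin{equation}\label{eq:basic}
(j+r)\|\tilde z_j-z^*\|\le j\|\tilde z_{j-1}-z^*\|+\|q_j-rz^*\|.
\end{equation}
Take $\tilde z=z^m$, for which also $r\|\tilde z_m-z^*\|\le\|q_m-rz^*\|$. Then $\|\tilde z_j\|\le CM_k$ for $m\le j\le k$, and \eqref{eq:q} gives $\|\tilde b_j\|\le CM_k$. From \eqref{eq:w},
\[
(1-1/j)^2\|\tilde w_j\|\le\|\tilde w_{j-1}\|+CM_k/j,\qquad\tilde w_m=0.
\]
Dividing by $(j-1)^2$ and summing yields $\|\Delta\tilde z_j\|\le CM_kj/m^2$. Lemma~\ref{lem:compare} with $m=\lceil k^{7/8}\rceil$ now gives, for large $k$,
\[
D_k(z)\le CM_k\bigl((m/k)^\gamma+k^{3/2}/m^2\bigr)\le CM_kk^{-\delta},\qquad\delta=\min\{\gamma/8,1/4\}.
\]
We have $\sum_{j\in I_k}\zeta_j\le CD_k(z)$. Covering $(n,k]$ by $I_k,I_{\lfloor k/2\rfloor},\dots$, we obtain
\begin{equation}\label{eq:tail}
\sum_{j=n+1}^k\zeta_j\le CM_kn^{-\delta}\qquad\text{for all large $n$ and all $k>n$}.
\end{equation}

We next use the coupled equations, written as
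\begin{align}
\Delta e_j&=-\frac1j\Bigl(\beta_jv_j+\frac cau_j\Bigr)-\frac{re_j-p_j}j-\Delta u_j+\xi_j,\label{eq:e}\\
\Delta p_j&=-\frac{ap_j-de_j}j-\frac dj\Delta z_j-\frac da\Delta u_j.\notag
\end{align}
Take inner products with $e_j$ and $\varpi p_j$, respectively. For $N_j=(\|e_j\|^2+\varpi\|p_j\|^2)^{1/2}$, monotonicity and \eqref{eq:coercive} give
\begin{equation}\label{eq:N}
(1+\mu/j)N_j\le N_{j-1}+C(\|\Delta u_j\|+\zeta_j).
\end{equation}
By \eqref{eq:u} and induction, $N_k\le N_n+C\|z^*\|+C\sum_{j=n+1}^k\zeta_j$. With \eqref{eq:tail}, this gives $M_k\le CM_n+CM_kn^{-\delta}$. Fixing $n$ large proves $\sup_kM_k\le CM_n$. If all steps are exact, $n$ depends only on the parameters, and $M_n\le CM_1$ by \eqref{eq:q} and \eqref{eq:basic}.

Now \eqref{eq:tail} shows that $\sum\zeta_j<\infty$. Multiplying \eqref{eq:N} by $2N_j$ and using Young's inequality gives
\[
\Delta N_j^2+\frac\mu jN_j^2\le C(j\|\Delta u_j\|^2+\zeta_j).
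\]
The right-hand side is summable. Hence $N_j$ converges and $\sum N_j^2/j<\infty$, so the limit is zero.
\end{proof}

With convergence in hand, we can sharpen the estimate for the restarted orbits.

\begin{lemma}\label{lem:restart}
Let $\gamma>0$. For each large $m$, we have $z^m_k\to z^*$ as $k\to\infty$. Moreover, there are numbers $\varepsilon_m\to0$ such that
\[
\|z^m_m-z^*\|\le\varepsilon_m,\qquad k\|\Delta z^m_k\|\le\varepsilon_m(k/m)^\nu\quad(k>m).
\]
\end{lemma}
\begin{proof}
Write $\tilde z=z^m$, $\tilde e=\tilde z-u$ and $h=z-\tilde z$. Below, $\varepsilon_m$ stands for various null sequences that do not depend on $j$ or $k$.

The condition $\tilde w_m=0$ reads $\beta_m\tilde v_m+\frac cau_m+r\tilde e_m=p_m$, so $r\|\tilde e_m\|\le\|p_m\|$. For $j>m$, the sequence $\tilde e$ satisfies \eqref{eq:e} with $\tilde v_j$ in place of $v_j$ and without $\xi_j$. Consequently,
\[
\Delta\|\tilde e_j\|^2+\|\Delta\tilde e_j\|^2+\frac rj\|\tilde e_j\|^2\le C\Bigl(\frac{\|p_j\|^2}j+j\|\Delta u_j\|^2\Bigr).
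\]
The right-hand side is summable and independent of $m$. Hence $\tilde e_j\to0$ and
\begin{equation}\label{eq:small}
\sup_{j\ge m}\|\tilde e_j\|^2+\sum_{j>m}\Bigl(\frac{\|\tilde e_j\|^2}j+\|\Delta\tilde z_j\|^2\Bigr)\le\varepsilon_m.
\end{equation}
It remains to bound the increments. By \eqref{eq:q},
\[
\tilde b_j=(2r+d)\tilde z_j-(a+2)q_j+\rho_j,\qquad\rho_j=d(h_j-\Delta z_j)+\frac{q_j-r\tilde z_j}j.
\]
Monotonicity gives $(1+r/j)\|h_j\|\le\|h_{j-1}\|+\sigma\zeta_j$. Summing and using Lemma~\ref{lem:strong}, we get $\sum_{j>m}\|h_j\|/j\le\varepsilon_m$, and hence $\sum_{j>m}\|\rho_j\|/j\le\varepsilon_m$.

Let $\Phi_k=\sum_{j=m+1}^k\ip{\tilde b_j-\rho_j}{\Delta\tilde z_j}$. We have
\begin{align*}
2\ip{\tilde z_j}{\Delta\tilde z_j}&=\Delta\|\tilde z_j\|^2+\|\Delta\tilde z_j\|^2,\\
\ip{q_j}{\Delta\tilde z_j}&=\Delta\ip{q_j}{\tilde e_j}-\ip{\Delta q_j}{\tilde e_{j-1}}+\ip{p_j}{\Delta u_j}+\frac d{2a}\bigl(\Delta\|u_j\|^2+\|\Delta u_j\|^2\bigr).
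\end{align*}
Also $j\Delta q_j=-ap_j+de_{j-1}-d\Delta u_j$, so $\sum j\|\Delta q_j\|^2<\infty$. Telescoping and applying the Cauchy--Schwarz inequality, with \eqref{eq:u}, \eqref{eq:small} and Lemma~\ref{lem:strong}, gives $\sup_k|\Phi_k|\le\varepsilon_m$.

Finally, \eqref{eq:w} implies
\[
(1-2\nu/j)\|\tilde w_j\|^2\le\|\tilde w_{j-1}\|^2+2\Delta\Phi_j+\frac2j\|\rho_j\|\|\tilde w_j\|.
\]
For $m\ge8$, the weights $P_j=\prod_{n=m+1}^j(1-2\nu/n)\asymp(m/j)^{2\nu}$ are nonincreasing and satisfy $P_{j-1}\le\sqrt{2P_j}$. Multiply the inequality by $P_{j-1}$ and sum. By Abel summation, the terms $P_{j-1}\Delta\Phi_j$ have partial sums at most $\varepsilon_m$. Thus $W=\max_{m\le j\le k}\sqrt{P_j}\|\tilde w_j\|$ satisfies $W^2\le\varepsilon_m(1+W)$. This proves the claim.
\end{proof}

We now come to the main result for the algorithm. The restart index is chosen to balance contraction against regularity, a device familiar from nonlinear interpolation \cite{Tartar}.

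\begin{theorem}\label{thm:disc}
Suppose that Assumption~\ref{ass} and \eqref{eq:P} hold and that $\sigma^2<2r$. Then every run of Algorithm~1 converges strongly to $z^*$, and
\begin{equation}\label{eq:rates}
k^{1/2}\|\Delta z_k\|+k^{3/2}\Bigl\|v_k+\frac{c\,z^*}{(1-2\theta)s^2k^2}\Bigr\|=
\begin{cases}
o(k^{-\kappa}),&\gamma>\kappa,\\
o(k^{-\gamma}\log k),&\gamma=\kappa,\\
O(k^{-\gamma}),&\gamma<\kappa.
\end{cases}
\end{equation}
Moreover, $\mathcal R(z_k)\le\|v_k\|$, $\mathcal G(z_k)=o(\|v_k\|)$, and $\frac1k\sum_{j\in I_k}\mathcal G(z_j)=o(k^{-2})$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:strong} gives $z_k\to z^*$ and $q_k\to\frac daz^*$. Fix a large $m_0$ and put $\hat z=z^{m_0}$. Apply Lemma~\ref{lem:compare} with $\sigma=0$ to $\hat z$ and $z^m$, where $m=\lceil k^{3/4}\rceil$. By Lemma~\ref{lem:restart},
\[
D_k(\hat z)\le C\bigl[(m/k)^r\|\hat z_m-z^m_m\|+\varepsilon_mk^{-1/2}(k/m)^\nu\bigr]=o(k^{-r/4})+o(k^{-(2-\nu)/4})=o(k^{-\kappa}).
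\]
By \eqref{eq:point}, a bound $o(R_k)$ or $O(R_k)$ on $\sqrt kD_k$ with $R_k\ge1$ passes to $k$ times the $k$th increment. Hence $\|\Delta\hat z_k\|=o(k^{-1/2-\kappa})$.

Now apply Lemma~\ref{lem:compare} to $z$ and $\hat z$ from $m_0$:
\[
D_k(z)\le Ck^{-\gamma}\Bigl(1+\sum_{j=m_0+1}^ko(j^{\gamma-\kappa-1})\Bigr)+o(k^{-\kappa}).
\]
Thus $D_k(z)$ obeys the bounds in \eqref{eq:rates}, and by \eqref{eq:point} so does $k^{1/2}\|\Delta z_k\|$. The second term of \eqref{eq:rates} is handled by
\[
\beta_kv_k+\frac caz^*=o(1)-w_k,\qquad\|w_k\|\le Ck\|\Delta z_k\|,\qquad a\theta=1-2\theta.
\]
The pointwise gap estimate follows from \eqref{eq:gap}. Finally, \eqref{eq:gap} and \eqref{eq:z} give
\[
\theta s^2j\,\mathcal G(z_j)\le-\tfrac12\Delta\|z_j-z^*\|^2+(C/j+\sigma\zeta_j)\|z_j-z^*\|,
\]
and the sum of the right-hand side over $I_k$ tends to zero.
\end{proof}

The matching lower bounds are proved in Examples 4 and 5 of Section~\ref{sec:ex}.

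\begin{theorem}\label{thm:discsharp}
Fix any $c,s>0$ and any $\alpha,\theta$ satisfying \eqref{eq:P}.
\begin{enumerate}[label=(\roman*)]
\item For every $\sigma>0$, there are a bilinear problem with $\mathcal S=\{0\}$ and a run of Algorithm~1 such that, for large $k$,
\[
\|z_k\|\asymp k^{-\gamma},\qquad\|\Delta z_k\|\asymp k^{-1/2-\gamma},\qquad\mathcal R(z_k)\asymp k^{-3/2-\gamma}.
\]
\item If $r<2$, then for every positive sequence $\epsilon_k\to0$ there are a bilinear problem and an exact run for which both $k^{1/2+r/4}\|\Delta z_k\|/\epsilon_k$ and $k^{3/2+r/4}\mathcal R(z_k)/\epsilon_k$ are unbounded.
\end{enumerate}
\end{theorem}

Combining the two theorems gives the thresholds, including their boundary cases.

\begin{corollary}\label{cor}
Under \eqref{eq:P}, every run on every problem converges strongly to $z^*$ if and only if $\sigma^2<2r$. Every run on every problem satisfies \eqref{eq:fast} if and only if $r\ge2$ and $\sigma^2<2r-1$. In the latter case, $s^2k^2v_k\to-cz^*/(1-2\theta)$.
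\end{corollary}
\begin{proof}
Sufficiency and the limit follow from Theorem~\ref{thm:disc}, because the second pair of conditions means $\gamma>\kappa=1/2$. If $\sigma^2\ge2r$, the run in Theorem~\ref{thm:discsharp}(i) does not tend to zero. If $r\ge2$ and $\sigma^2\ge2r-1$, its increments are not $o(k^{-1})$. If $r<2$, use Theorem~\ref{thm:discsharp}(ii) with $\epsilon_k=k^{-\nu/4}$.
\end{proof}

\begin{remark}
Corollary~\ref{cor} contains \cite[Theorem~3.1]{LX}. For the values $\alpha=9$ and $\theta=1/5$ used in the experiments there, that theorem allows relative errors $\sigma_0/k$ with $\sigma_0<3/2$. We obtain the same conclusions for errors $\sigma/\sqrt k$ with $\sigma<3$, and the constant $3$ is optimal. As in \cite{LX}, all rates count outer iterations. We do not claim that the logarithm in \eqref{eq:rates} is necessary, or that the pointwise gap estimates are optimal when they are slower than quadratic.
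\end{remark}

\section{Worst-Case Examples}\label{sec:ex}

This section proves Theorems~\ref{thm:contsharp} and \ref{thm:discsharp}. New symbols are local to each example. When $\mathcal X=\mathcal Y$, we identify $(x,y)$ with $x+iy$. If $K$ is bounded and self-adjoint, the bilinear function $\mathcal L=-\ip{K(x-\bar x)}{y-\bar y}$ then has $Az=iK(z-\bar z)$, where $\bar z$ denotes the point $(\bar x,\bar y)$.

\medskip\noindent\textbf{Example 1: A planar rotation.}
Let $\mathcal L=-xy$, so that $Az=iz$ and $z^*=0$. For large $\tau$, change variables in \eqref{eq:first} to
\[
X=\Bigl(z-\frac q{i\beta},\ q+\frac{dz}{i\beta}\Bigr).
\]
Differentiation gives $X'=[\operatorname{diag}(-i\beta-r,-a)+O(\beta^{-1})]X$. We use Levinson's theorem \cite[Theorem~1.3.1]{Eastham}: if $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$ is continuous with constant real parts and $R$ is integrable, then $X'=(\Lambda+R)X$ has a solution $((1,0)+o(1))\exp\int\lambda_1$. It provides a trajectory with
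\[
\mathcal R(z)=|z|\asymp t^{-r},\qquad q=o(|z|),\qquad|\dot z|\asymp t^{1-r}.
\]
By linearity, this trajectory extends back to $t_0$. This proves the second assertion of Theorem~\ref{thm:contsharp}, and the first one when $r\le0$.

\medskip\noindent\textbf{Example 2: A wrong limit for $\theta>1/2$.}
Take $\mathcal X=\mathbb R$, $\mathcal Y=\{0\}$ and $\mathcal L=f$. Let $\nabla f=0$ on $(-\infty,1]$,
\[
\nabla f(x)=\frac c{2\theta-1}(x-1)+\frac{6-2\alpha+c}{4\theta-1}(x-1)^2\qquad\text{on }[1,1+\delta],
\]
and let $\nabla f$ be constant on $[1+\delta,\infty)$. For small $\delta>0$, this gradient is nondecreasing and Lipschitz, and $x^*=0$. Substitution shows that $x(t)=1+t^{-2}$ solves \eqref{eq:flow} for large $t$. This solution extends back to $t_0$ and converges to $1$.

\medskip\noindent\textbf{Example 3: Failure of selection at $\theta=1/2$.}
Take $\mathcal X=\mathbb R^2$, $\mathcal Y=\{0\}$ and $\mathcal L=f$. Here $a=0$ and $\beta=\mathrm e^{2\tau}/2$, and the system is
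\begin{equation}\label{eq:critical}
x'=-G-rx+q,\qquad q'=-cx,\qquad G=\beta\nabla f(x).
\end{equation}
If $x\to x^*\ne0$, the averages of $G$ must grow linearly while changing only at a bounded rate. We construct $f$ so that small turns of $\nabla f$ make this impossible.

Let $\phi$ be smooth and nondecreasing, with $\phi=0$ on $(-\infty,1]$ and $\phi=1$ on $[2,\infty)$. Put
\[
\tau_j=8^j,\qquad\ell_j=\tau_j\mathrm e^{-2\tau_j},\qquad\chi(\ell)=\sum_{j\ge1}4^{-j}\phi(\ell/\ell_j),\qquad\psi(\ell)=\ell\chi(\ell).
\]
The function $\psi$ is smooth on $(0,\infty)$. Its second derivative $\psi_{\ell\ell}$ is integrable, because the $L^1$ norm of the second derivative of $\ell\phi(\ell/\ell_j)$ does not depend on $j$. Define $h$ by $h(0)=h_\ell(0)=0$ and $h_{\ell\ell}=1+|\psi_{\ell\ell}|$, and let
\[
f_0(x)=\max_{0\le\ell\le1}\{\ell(1-x_1)+x_2\psi(\ell)-h(\ell)\}.
\]
This function is convex and nonnegative, and it vanishes at $(1,0)$. It is positive when $x_1<1$, since $\psi$ and $h$ are $o(\ell)$ at zero. Hence $x^*=(1,0)$. For $|x_2|<1$, the expression in braces is strictly concave in $\ell$, so $\nabla f_0(x)=\ell(-1,\chi(\ell))$ at the unique maximizer.

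Let $f$ be the Moreau envelope of $f_0$. It has the same minimizers, minimum zero, and a $1$-Lipschitz gradient. Moreover, $\nabla f(x)\in\partial f_0(\operatorname{prox}_{f_0}x)$ and $\|\operatorname{prox}_{f_0}x-x^*\|\le\|x-x^*\|$. Thus $\nabla f(x)$ also has the form $\ell(-1,\chi(\ell))$ when $\|x-x^*\|<1$.

Suppose that a solution of \eqref{eq:critical} satisfies $x\to x^*$. Then $q/\tau\to(-c,0)$ and $q_2'\to0$. For large $\tau$ we can write $G=N(-1,\chi(\ell))$ with $N=\beta\ell\ge0$. Integrating \eqref{eq:critical} gives
\[
\int_\tau^{\tau+1}N=(c+o(1))\tau,\qquad\mathcal I(\tau):=\int_\tau^{\tau+1}N\chi(\ell)=q_2(\tau)+o(1).
\]
In particular,
\begin{equation}\label{eq:slow}
\mathcal I(\tau-T)-\mathcal I(\tau+T)\to0\qquad\text{for each fixed }T.
\end{equation}
For large $\tau$, the function $P=\beta f(x)$ satisfies $0\le P\le\ip G{x-x^*}\le\|G\|$. Since $P'=2P+\ip G{q-rx}-\|G\|^2$, we get
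\[
P'+P+\tfrac12\|G\|^2\le\tfrac12(3+\|q-rx\|)^2\le C\tau^2.
\]
Hence $P=O(\tau^2)$, and then $\int_\tau^{\tau+1}N^2\le C\tau^2$.

Consider the interval $[\tau_j-T,\tau_j-T+1]$. Where $\ell<2\ell_j$, we have $N\le\tau_j\mathrm e^{2-2T}$. Elsewhere, $\chi(\ell)\ge\frac434^{-j}$. As $4^{-j}\tau_j=2^j$, it follows that
\[
\mathcal I(\tau_j-T)\ge\tfrac43\,2^j\bigl(c-\mathrm e^{2-2T}-o(1)\bigr)\qquad(j\to\infty).
\]
On $[\tau_j+T,\tau_j+T+1]$, we use $\chi(\ell)\le\frac134^{-j}+\sum_{n\le j}4^{-n}\ell/\ell_n$. Since $\ell_j/\ell_n\le8^{n-j}$, the last sum is at most $2\cdot4^{-j}\ell/\ell_j\le4^{1-j}\mathrm e^{-2T}N/\tau_j$. Therefore
\[
\mathcal I(\tau_j+T)\le2^j\bigl(c/3+C\mathrm e^{-2T}+o(1)\bigr),
\]
with $C$ independent of $T$. For large fixed $T$, these two bounds contradict \eqref{eq:slow}. So no trajectory converges to $x^*$, and Theorem~\ref{thm:contsharp} is proved.

\medskip\noindent\textbf{Example 4: Worst-case relative errors.}
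Let $p=2\sigma^2/3$, let $\mathcal H=L^2((0,1),\omega^{p-1}\mathrm d\omega;\mathbb C)$, and let $A$ be multiplication by $i\omega/(\theta s^2)$. Put $U_k=\prod_{j=1}^k(1+ij\omega)^{-1}$. For any integer $N\ge1$ and $k\ge2N$, Bernoulli's inequality gives
\[
\mathrm e^{-k^3\omega^2}\le|U_k|^2\le(1+k^2\omega^2/4)^{-k/2}\le\bigl(1+k^3\omega^2/(8N)\bigr)^{-N}.
\]
Taking $N$ large and rescaling $\omega$ by $k^{3/2}$, we find
\begin{equation}\label{eq:moments}
\|\omega^lU_k\|\asymp k^{-\sigma^2/2-3l/2}\qquad\text{for each }l>-p/2.
\end{equation}
An integration by parts gives
\[
p\|U_k\|^2=|U_k(1)|^2+\int_0^1\sum_{j=1}^k\frac{2j^2\omega^2}{1+j^2\omega^2}|U_k|^2\omega^{p-1}\,\mathrm d\omega\le\frac1{(k!)^2}+\frac23(k+1)^3\|\omega U_k\|^2,
\]
and therefore
\begin{equation}\label{eq:angle}
\|k\omega U_k\|\ge\sigma k^{-1/2}(1-C/k)\|U_k\|.
\end{equation}

Fix $0<\delta<\min\{1,p/2\}$ such that $\Gamma:=a-\gamma-\delta/2\ne0$. For $k$ beyond a large index $k_0$, set
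\[
\lambda_k=\frac{\sigma^2-r}k-k^{-1-\delta/4},\qquad m_k=\prod_{j=k_0}^k(1-\lambda_j)^{-1}\asymp k^{\sigma^2-r},\qquad z_k=m_kU_k.
\]
Then $\Delta z_k=(\lambda_k-i(1-\lambda_k)k\omega)z_k$. By \eqref{eq:moments}, this sequence has the three orders stated in Theorem~\ref{thm:discsharp}(i). We must show that it is the tail of a run.

First we choose $q_k$. With $\Pi_k=\prod_{j\le k}(1+a/j)\asymp k^a$ and $\pi_j=\Pi_jm_j/(j+1)$, equation \eqref{eq:q} becomes $\Delta(\Pi_kq_k)=d\pi_{k-1}U_{k-1}$. We have $\pi_j/\pi_{j-1}=1+O(1/j)$ and $U_j=-\Delta U_j/(ij\omega)$, and $|U_j|$ decreases in $j$. For $n<n_1\le2n$, the triangle inequality and Abel summation thus give, pointwise in $\omega$,
\[
\Bigl|\sum_{j=n+1}^{n_1}\pi_jU_j\Bigr|\le C\pi_n|U_n|\min\{n,(n\omega)^{-1}\}\le Cn\pi_n(n^2\omega)^{-\delta}|U_n|.
\]
By \eqref{eq:moments}, the norm of this sum is $O(n^\Gamma)$. Define $\Pi_kq_k=d\sum_{k_0\le j<k}\pi_jU_j$ if $\Gamma>0$, and $\Pi_kq_k=-d\sum_{j\ge k}\pi_jU_j$ if $\Gamma<0$. Then \eqref{eq:q} holds, and summation over dyadic blocks gives $\|q_k\|\le Ck^{-\delta/2}\|z_k\|$.

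The error in \eqref{eq:z} is $\xi_k=(\lambda_k+r/k+i\lambda_kk\omega)z_k-q_k/k$. By \eqref{eq:moments} and \eqref{eq:angle},
\[
k\|\xi_k\|\le(\sigma^2-k^{-\delta/4}+Ck^{-\delta/2})\|z_k\|,\qquad\sigma\sqrt k\,\|\Delta z_k\|\ge(\sigma^2-C/k)\|z_k\|.
\]
Hence the stopping test holds for all $k$ beyond some $k_1$. For $k=k_1,\dots,2$, redefine $z_{k-1}$ from \eqref{eq:z} with $\xi_k=0$, and then $q_{k-1}$ from \eqref{eq:q}. This produces a complete run and proves Theorem~\ref{thm:discsharp}(i).

\medskip\noindent\textbf{Example 5: The exact algorithm for $r<2$.}
We begin with $\mathcal H=\mathbb C$ and $Az=i\omega(z-1)/(\theta s^2)$, where $\omega=n^{-3/2}$. Consider the exact run from $z_1=q_1=0$. By Lemma~\ref{lem:strong}, the quantities $z_k$, $q_k$ and $b_k$ are bounded uniformly in $k$ and $n$. Identity \eqref{eq:identity} becomes
\[
\Lambda_kw_k=w_{k-1}+\frac{b_k}k,\qquad\Lambda_k=1-\frac\nu k+\frac1{k^2}+i\omega\frac{(k-1)^2}k.
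\]
Since $\sum_{k\le n}\omega^2k^2\le1$, we have $\prod_{j=m+1}^k|\Lambda_j|\le C(m/k)^\nu$ for $4\le m\le k\le n$. As $\nu>0$, iteration gives
\begin{equation}\label{eq:growth}
C(m/n)^\nu|w_n|\ge|w_m|-B,
\end{equation}
with $B$ and $C$ independent of $m$ and $n$. We show that $|w_m|\ge B+1$ for some $m\asymp n^{3/4}$.

Interpolate $(z_k,q_k)$ linearly at the nodes $\tau_k=\log(k\sqrt\omega)$. By \eqref{eq:z} and \eqref{eq:q}, the interpolants are equi-Lipschitz on compact intervals. Each of their locally uniform cluster points as $n\to\infty$ is a bounded solution on $\mathbb R$ of
\[
Z'=-i\mathrm e^{2\tau}(Z-1)-rZ+Q,\qquad Q'=-aQ+dZ.
\]
By \eqref{eq:coercive}, the difference of two solutions contracts exponentially, so at most one solution is bounded near $-\infty$. Substituting power series in $\mathrm e^{2\tau}$ identifies it as
\[
Z=-\sum_{l\ge1}K_l(-i\mathrm e^{2\tau})^l,\qquad Q=-\sum_{l\ge1}\frac{dK_l}{2l+a}(-i\mathrm e^{2\tau})^l,\qquad K_l=\prod_{j=1}^l\frac{2j+a}{4j^2+2(a+r)j+c}.
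\]
Thus $Z'=\varphi(\mathrm e^{2\tau})$ with $\varphi(X)=-\sum_l2lK_l(-iX)^l$. Since $2^l\,l!\,K_l\asymp l^{-r/2}$, the function $\varphi$ is entire of exponential type $1/2$, and
\[
2^l|\varphi^{(l)}(0)|\asymp l^{1-r/2}\to\infty.
\]
Bernstein's inequality \cite[Theorem~11.1.2]{Boas} states that an entire function of exponential type $1/2$ that is bounded by $M$ on $\mathbb R$ has its $l$th derivative bounded there by $2^{-l}M$. Hence $\varphi$ is unbounded on $\mathbb R$. As $|\varphi|$ is even on $\mathbb R$, there is $T$ with $|Z'(T)|>B+1$.

For $m=\lfloor\mathrm e^Tn^{3/4}\rfloor$, we have $w_m=q_m-rz_m-i\omega m^2(z_m-1)\to Z'(T)$. By \eqref{eq:growth}, $|w_n|\ge n^{\nu/4}/C$ for all large $n$. Since $w_n=n\Delta z_n=O(1)-\beta_nv_n$, it follows that
\[
|\Delta z_n|\ge n^{-1/2-r/4}/C,\qquad|v_n|\ge n^{-3/2-r/4}/C.
\]

Finally, choose $\varsigma\in\ell^2$ with $\limsup_n|\varsigma_n|/\epsilon_n=\infty$. On $\ell^2(\mathbb N;\mathbb C)$, let $(Az)^{(n)}=in^{-3/2}(z^{(n)}-\varsigma_n)/(\theta s^2)$. The $n$th coordinate of the exact run from zero is $\varsigma_n$ times the scalar run above. Evaluating that coordinate at iteration $n$ proves Theorem~\ref{thm:discsharp}(ii).

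\end{document}
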